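# Realizing Correlated Equilibria with Finite Numerals in Concurrent Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that verify correlated equilibria in concurrent reachability games receive the controller advice as a table of finite numerals. In this paper, we ask whether a given game has any exact equilibrium that can be written in this way. For memoryless advice, we show that the question is undecidable in every base $b\ge2$, for both correlated and subgame-perfect correlated equilibria. This holds already for two players and two rounds, where equilibria with rational probabilities always exist. We then let the controller remember past states and its own recommendations, and consider games that end after finitely many rounds. In this setting, the question for correlated equilibria is decidable if and only if $b$ is a prime power. It is therefore decidable for binary numerals and undecidable for decimal numerals. Both theorems rest on results about Diophantine problems over $\mathbb Z[1/b]$ in which all unknowns lie in a bounded interval.

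## 1 Introduction

Equilibrium analysis studies a multi-agent system through the behaviors from which no agent wants to depart. When a central controller privately recommends actions to the agents, the appropriate notion is the correlated equilibrium. Rajasekaran, Raskin and Vardi [17] recently studied this notion, and a subgame-perfect refinement, in probabilistic concurrent games with reachability goals. They show that a memoryless *controller advice*, given by explicit tables, can be verified in polynomial time.

Their tables list probabilities as numerals of at most $\ell$ bits, where $\ell$ is not restricted in advance. This format has an operational meaning: it describes exactly the distributions that can be sampled with a bounded number of fair coin flips. Not every equilibrium fits it. In matching pennies with unequal stakes, for instance, the only equilibrium may use the probability $1/3$. This raises a question that comes before verification: *does the game have an equilibrium that can be handed to the verifier at all?* The conclusion of [17] suggests approaching realizability by guessing an advice and verifying it, so one would also like to know how many bits have to be guessed.

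Earlier work concerns other number systems. With real probabilities, the existence of memoryless equilibria can be expressed in the theory of the reals and is decidable; see [10, 21] for Nash equilibria. The undecidability results of Ummels and Wojtczak [21] use unbounded plays, strategies with memory, and a payoff constraint. With rational probabilities, the existence of a Nash equilibrium is NP-hard [5]. Berthelsen and Hansen [4] relate it to Hilbert's tenth problem over $\mathbb Q$, for which a negative solution has recently been announced [15]. We do not use that result, and our two-round games always have rational equilibria. For finite numerals, the closest work is the polynomial-time algorithm for dyadic linear programming of Abdi, Cornuéjols, Guenin and Tunçel [1], which covers games with one round.

The numbers with a finite base-$b$ numeral form the ring $\mathbb Z[1/b]$. Polynomial equations over this ring are undecidable [18, 19]. So are systems of linear equations and divisibilities [6, 14], although these are decidable over $\mathbb Z$ [3, 12]. Those theorems do not apply directly to games, because probabilities are bounded. Over a field, a large unknown can be replaced by its inverse, but in $\mathbb Z[1/b]$ it cannot. We show that boundedness leaves polynomial equations undecidable in every base, while it makes divisibility systems decidable exactly in prime-power bases.

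In this paper, we use these facts to answer the question above. For memoryless advice and every base $b$, the base-$b$ equilibria of a two-player, two-round game can project onto any recursively enumerable set of base-$b$ points of the unit cube (Theorem 12). Their existence is undecidable even for fixed sets of states and actions, and no computable function bounds the number of digits needed (Theorem 13). The same method gives undecidability for base-$b$ Nash equilibria of three-player normal-form games (Corollary 15). Finally, for games with finitely many rounds and controllers that remember past states and recommendations, the existence of a base-$b$ correlated equilibrium is decidable if and only if $b$ is a prime power (Theorem 23). In binary, it is thus the memoryless problem that is undecidable, and memory makes it decidable.

## 2 Preliminaries

We use the model of [17].

**Definition 1.** A *game* $G=\langle Q,q_{\sf init},\Pi,A,\mathcal A,\delta,(R_i)_{i\in\Pi}\rangle$ consists of **(1)** a finite set of states $Q$ with initial state $q_{\sf init}$, **(2)** finite sets of players $\Pi$ and actions $A$, **(3)** non-empty sets $\mathcal A(q,i)\subseteq A$ of legal actions, **(4)** a distribution $\delta(q,a)\in{\sf Dist}(Q)$ for every state $q$ and legal joint action $a$, given by an explicit table, and **(5)** a goal $R_i\subseteq Q$ for each player. Player $i$ receives $1$ if the play visits $R_i$, and $0$ otherwise. The game has *$k$ rounds* if every play is in an absorbing state after $k$ steps.

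**Definition 2.** A *(memoryless) controller advice* $D$ assigns to each state $q$ a distribution $D(q)$ on legal joint actions. An *advice with memory* assigns such a distribution to each *record* $h=q_0a_0q_1\cdots q_t$, which lists the states visited and the joint actions recommended so far.

At each step, the controller samples a joint action and shows every player only their own component. A *strategy* $\pi_i$ maps the states and recommendations that Player $i$ has seen to a distribution on legal actions, with arbitrary real probabilities. We write $\rho_i(D)$ for the expected payoff of Player $i$ when everybody obeys, and $\rho_i(D,\pi_i)$ for the payoff when Player $i$ alone switches to $\pi_i$.

**Definition 3.** An advice $D$ is a *correlated equilibrium* if $\rho_i(D)\ge\rho_i(D,\pi_i)$ for all $i$ and $\pi_i$. A memoryless advice is a *subgame-perfect correlated equilibrium* if this also holds in the subgame after every possible history.

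Throughout, $b\ge2$ is a fixed integer, and
$$\mathbb D=\mathbb Z[1/b],\qquad \mathbb I=\mathbb D\cap[0,1].$$
Unless stated otherwise, divisibility and units refer to $\mathbb D$. Thus $x\mid y$ means $y\in x\mathbb D$.

**Definition 4.** A game or an advice is *base-$b$* if all its probabilities lie in $\mathbb I$. The *base-$b$ realizability problem* asks whether a given base-$b$ game has a memoryless base-$b$ correlated equilibrium. The *subgame-perfect* variant and the variant *with memory* are defined analogously.

A Bayesian network with base-$b$ entries defines a base-$b$ distribution, and every base-$b$ distribution arises in this way. The problems are therefore unchanged if the advice is sought in the succinct format of [17].

A game with finitely many rounds always has a subgame-perfect correlated equilibrium with rational probabilities. One processes the states backwards and solves a feasible rational linear program at each. For these games, only the numerals are in question.

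## 3 Constructions

### 3.1 Multiplier Systems

All our lower bounds pass through the following kind of system.

**Definition 5.** A *multiplier system* $\Sigma$ has variables $x_1,\dots,x_n$, the constant $x_0=1$, and *multipliers* $v_1,\dots,v_m$. Each equation is either **(1)** a linear equation $\sum_{j=0}^n c_jx_j=0$ with integer coefficients, or **(2)** an equation $x_k-v_sx_j=0$. A *solution* takes all its values in $\mathbb I$. The system is *simple* if no multiplier occurs in two equations.

A shared multiplier expresses a product: the equations $x_i=vx_0$ and $x_k=vx_j$ say that $x_k=x_ix_j$. A multiplier that occurs once says only that $x_j\mid x_k$ and $x_k\le x_j$.

We *normalize* $\Sigma$ in two steps. First, we choose a power $N\ge n+1$ of $b$ and add $N$ unconstrained variables. Second, for every variable $x_j$ with $j\ge1$, old or new, we add an equation $x_j-vx_0=0$ with a fresh multiplier. This preserves simplicity. Every solution of the original system extends to a solution with $\sum_{j\ge0}x_j=N$. From now on, $n$ and $m$ refer to the normalized system.

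### 3.2 The Game $G_\Sigma$

In the first round, Player 1 picks a variable and Player 2 picks a signed equation to test, as in the reductions of [4]. In the second round, the advice determines the multipliers.

Introduce two further symbols $x_{n+1},x_{n+2}$. Let $\mathcal E$ be the list consisting of the left-hand sides of the equations of $\Sigma$, the form $x_{n+2}-bx_{n+1}$, the negatives of all these forms, and the zero form. Write each $e\in\mathcal E$ as
$$e=\sum_{c=0}^{n+2}M_{c,e}(v)\,x_c,\qquad M_{c,e}(v)=\gamma^0_{c,e}+\sum_{s=1}^m\gamma^s_{c,e}v_s,$$
with integers $\gamma^s_{c,e}$. Choose negative powers $\kappa,\eta$ of $b$ such that $2\kappa(m+1)\le1$ and $\eta|\gamma^s_{c,e}|<\kappa$ for all $s,c,e$.

The states of $G_\Sigma$ are $q_{\sf init},q_1,\dots,q_m$ and three absorbing states $t_0,t_1,t_2$. The goals are $R_1=\{t_1\}$ and $R_2=\{t_2\}$. Transitions are as follows.

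- **From $q_{\sf init}$.** Player 1 picks $c\in\{0,\dots,n+2\}$ and Player 2 picks $e\in\mathcal E$. The game moves to each $q_s$ with probability $\kappa+\eta\gamma^s_{c,e}>0$, to $t_1$ with probability $\kappa+\eta\gamma^0_{c,e}/b$, and otherwise to $t_2$.
- **From $q_s$.** Player 1 picks *enter* or *exit*, and Player 2 picks *pass* or *fight*. After *exit*, the game moves to $t_2$. After (*enter*, *fight*), it moves to $t_0$. After (*enter*, *pass*), it moves to $t_1$ with probability $1/b$ and otherwise to $t_2$.

This is a base-$b$ game with two rounds. Each $q_s$ is a simultaneous version of the market entry game that serves as an example in [17]. Weak dominance confines its equilibrium payoffs to a line segment; see [11] for general constructions of games with prescribed equilibrium payoffs.

Suppose that $(c,e)$ is played in the first round. Suppose also that at each $q_s$ the pair (*enter*, *fight*) has probability $0$ and (*enter*, *pass*) has probability $v_s$. Then the two payoffs sum to $1$, and Player 1 receives
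$$\beta(v)+\frac\eta b\,M_{c,e}(v),\qquad\text{where }\ \beta(v)=\kappa+\frac\kappa b\sum_sv_s. \tag{1}$$

**Lemma 6.** For every solution $(x,v)$ of $\Sigma$ with $\sum_{j=0}^nx_j=N$, the game $G_\Sigma$ has a base-$b$ subgame-perfect correlated equilibrium $D$ with $D(q_s)(\textit{enter},\textit{pass})=v_s$ for all $s$.

*Proof.* At $q_s$, recommend (*enter*, *pass*) with probability $v_s$ and (*exit*, *fight*) otherwise. Both are pure Nash equilibria at $q_s$, so obeying is optimal in the second round after every history.

At $q_{\sf init}$, recommend $c\le n$ to Player 1 with probability $x_c/N$, and recommend the zero form to Player 2. By (1), Player 1 is indifferent among all actions. So is Player 2, because $\sum_{c\le n}x_cM_{c,e}(v)=0$ for every $e\in\mathcal E$. ∎

**Lemma 7.** Let $D$ be a base-$b$ correlated equilibrium of $G_\Sigma$, possibly with memory. **(1)** If $D$ is memoryless, then $\Sigma$ has a solution with $v_s=D(q_s)(\textit{enter},\textit{pass})$ for all $s$. **(2)** If $\Sigma$ is simple, then $\Sigma$ has a solution.

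*Proof.* Let $\mu=D(q_{\sf init})$. Let $v_s^{c,e}\in\mathbb I$ be the probability of (*enter*, *pass*) at $q_s$ after the recommendation $(c,e)$.

*Step 1: the second round.* By always passing, Player 2 would gain $1-1/b$ times the overall probability of (*enter*, *fight*). That probability is therefore $0$. Every $q_s$ has positive probability after every $(c,e)$. Hence, if $\mu(c,e)>0$, the pair (*enter*, *fight*) is not recommended at any $q_s$ after the recommendation $(c,e)$. So (1) applies with $v=v^{c,e}$, also when a player deviates in the first round and obeys afterwards. Such a deviation does not change the term $\beta(v^{c,e})$.

*Step 2: the first round.* Put
$$U(e,e')=\sum_c\mu(c,e)\,M_{c,e'}(v^{c,e}).$$
Player 1 may play $n+1$ with probability $1/(b+1)$ and $n+2$ with probability $b/(b+1)$. This makes the expected value of $M$ zero for every $e$ and $v$. Hence $\sum_eU(e,e)\ge0$.

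Player 2 may play $e'$ when told $e$, so $U(e,e')\ge U(e,e)$ for all $e,e'$. Taking $e'$ to be the zero form gives $U(e,e)\le0$. It follows that $U(e,e)=0$ for every $e$. Since $\mathcal E$ is closed under negation,
$$U(e,e')=0\quad\text{for all }e,e'\in\mathcal E. \tag{2}$$

*Step 3: the solution.* By (2), $\mu(n+2,e)=b\,\mu(n+1,e)$ for every $e$. The total probability of the actions $n+1$ and $n+2$ thus lies in $(b+1)\mathbb D$, which does not contain $1$. So we can fix $e$ such that $\mu(c,e)>0$ for some $c\le n$.

For $1\le j\le n$, normalization added an equation $x_j=v_sx_0$, and (2) turns it into $\mu(j,e)=v_s^{0,e}\mu(0,e)$. Therefore $\mu(0,e)>0$, and $x_j:=\mu(j,e)/\mu(0,e)$ lies in $\mathbb I$.

By (2), these values satisfy all linear equations of $\Sigma$. For each equation $x_k=v_sx_j$, they satisfy $x_k=v_s^{j,e}x_j$. If $D$ is memoryless, then $v_s^{j,e}$ depends only on $s$, which proves the first claim. If $\Sigma$ is simple, each multiplier can be chosen to fit its only equation, which proves the second. ∎

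## 4 Diophantine Equations with Bounded Unknowns

We now determine what polynomial equations over $\mathbb D$ can express when every unknown is bounded.

**Definition 8.** A set $S\subseteq\mathbb I^k$ is *boundedly Diophantine* if there is a finite system of integer polynomial equations in $(x,y)$ such that, for $x\in\mathbb I^k$, we have $x\in S$ exactly when the system has a solution $y$ with entries in $\mathbb D\cap[-1,1]$.

Any tuple over $\mathbb D$ can be moved into $[-1,1]$ by multiplying it by a small unit. It is therefore enough to recognize units. The usual equation $uy=1$ does not help, since $y$ is large when $u$ is small. Instead, we require $u$ to divide numbers that can be arbitrarily small but never share a prime factor. We obtain them from an ellipse, which plays the role that the Pell equation has over the integers [7].

**Lemma 9.** There are an integer $d>0$ and a complex number $\alpha$, not a root of unity, such that
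$$T:=\{x+y\sqrt{-d}\ :\ x,y\in\mathbb D,\ x^2+dy^2=1\}=\{\pm\alpha^j:j\in\mathbb Z\}.$$

The proof is standard and is given in Appendix A. For $b=2$, one can take $d=7$ and $\alpha=(3+\sqrt{-7})/4$. The coordinates $x,y$ of a point of $T$ always lie in $[-1,1]$.

**Lemma 10.** An element $u\in\mathbb D$ is a unit if and only if there are $z_1,z_2\in T$ and $s_1,s_2,s_3,w\in\mathbb D\cap[-1,1]$ with
$$us_1=1+\operatorname{Re}(\alpha z_1^2),\qquad us_2=1+\operatorname{Re}(z_2^2),\qquad us_3=2w-1.$$

*Proof.* Let $u$ be a unit. The powers of $\alpha^2$ are dense in the unit circle, and $\mathbb D$ is dense in $\mathbb R$. We can therefore choose $z_1,z_2,w$ so that all three right-hand sides have absolute value at most $|u|$. Dividing them by $u$ gives $s_1,s_2,s_3$.

Conversely, suppose that the equations hold and $u$ is not a unit. Then $u\in r\mathbb D$ for some prime $r$ that is not a factor of $b$; this includes the case $u=0$. The third equation shows that $r\ne2$. Let $\mathfrak m$ be a maximal ideal of $\mathbb D[\sqrt{-d}]$ that contains $r$.

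Every $z\in T$ satisfies $(z+1)^2=2z(1+\operatorname{Re}z)$. Writing $z_1=\pm\alpha^i$ and $z_2=\pm\alpha^j$, the first two equations therefore give
$$\alpha^{2i+1}\equiv-1,\qquad\alpha^{2j}\equiv-1\pmod{\mathfrak m}.$$
By the first congruence, $\alpha^{(2i+1)2j}\equiv1$. By the second, $\alpha^{(2i+1)2j}\equiv-1$. So $\mathfrak m$ contains both $2$ and the odd prime $r$, a contradiction. ∎

We need two classical theorems.

1. Every recursively enumerable subset of $\mathbb Z^k$ is Diophantine over $\mathbb Z$ (Davis, Putnam, Robinson and Matiyasevich; see [7]).
2. For each prime $p$, the rationals whose denominator is prime to $p$ form a Diophantine subset of $\mathbb Q$ (Robinson [18]; see [19, Chapter 4]).

The second implies that $\mathbb Z$ is Diophantine over $\mathbb D$. Indeed, apply it to each prime factor of $b$, write every rational unknown as $y/(1+y_1^2+\dots+y_4^2)$ with unknowns in $\mathbb D$, and clear denominators.

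**Theorem 11.** A set $S\subseteq\mathbb I^k$ is boundedly Diophantine if and only if it is recursively enumerable.

*Proof.* A boundedly Diophantine set is clearly recursively enumerable. Conversely, let $S$ be recursively enumerable. Then so is $\{(a,h)\in\mathbb Z^k\times\mathbb Z:h>0,\ a/h\in S\}$. Using the two theorems above and the equations $hx_j=a_j$, and summing squares, we obtain an integer polynomial $F$ with
$$x\in S\iff\exists y\in\mathbb D^t:\ F(x,y)=0.$$
Let $F^*(x,y',u)=u^{\deg F}F(x,y'/u)$, which is again an integer polynomial. Then $x\in S$ if and only if $F^*(x,y',u)=0$ for some unit $u\in[-1,1]$ and some $y'$ with entries in $\mathbb D\cap[-1,1]$. In one direction, take $u=b^{-j}$ with $j$ large and $y'=uy$. In the other, take $y=y'/u$.

By Lemma 10, the condition that $u$ is a unit is a system of polynomial equations with unknowns in $\mathbb D\cap[-1,1]$. ∎

## 5 Computational Complexity

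### 5.1 Two Rounds

Let $S\subseteq\mathbb I^k$ be recursively enumerable. We turn the equations given by Theorem 11 into a multiplier system $\Sigma_S$.

Write each auxiliary unknown as the difference of two variables in $\mathbb I$. Give each variable $x_j$ a multiplier $v_j$ and the equation $x_j=v_jx_0$. Every monomial takes values in $\mathbb I$, and we build it one factor at a time with new variables and equations $x'=v_jx''$. The polynomial equations are then linear. Over all solutions of $\Sigma_S$, the tuple $(x_1,\dots,x_k)=(v_1,\dots,v_k)$ ranges exactly over $S$. Lemmas 6 and 7 now give the following.

**Theorem 12.** For every recursively enumerable $S\subseteq\mathbb I^k$, there is a two-player, two-round base-$b$ game with states $q_1,\dots,q_k$ and a joint action $a$ such that
$$S=\{(D(q_1)(a),\dots,D(q_k)(a)) : D\text{ is a memoryless base-}b\text{ correlated equilibrium}\}.$$
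The same equality holds with subgame-perfect correlated equilibria.

**Theorem 13.** For every $b\ge2$, the base-$b$ realizability problem and its subgame-perfect variant are complete for the recursively enumerable sets. This holds already for two-player, two-round games with fixed sets of states and actions, which depend only on $b$. On the positive instances, no computable function of the input length bounds the number of digits that an equilibrium needs.

*Proof.* For membership, enumerate all base-$b$ advices and verify each one as in [17].

For hardness, let $S=\{b^{-j}:\text{the }j\text{-th Turing machine halts}\}$. Let $\Sigma_j$ be $\Sigma_S$ with the additional equation $b^jx_1-x_0=0$. If machine $j$ halts, then $G_{\Sigma_j}$ has a base-$b$ subgame-perfect correlated equilibrium, by Lemma 6. Otherwise, it has no memoryless base-$b$ correlated equilibrium, by Lemma 7. Only the transition probabilities of $G_{\Sigma_j}$ depend on $j$.

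A computable bound on the number of digits would leave finitely many advices to verify, and would thus decide the problem. ∎

### 5.2 One Round

Neither the number of players nor the number of rounds in Theorem 13 can be lowered.

**Proposition 14.** Every one-player game has a base-$b$ subgame-perfect correlated equilibrium. For one-round games, both problems of Theorem 13 are in P.

*Proof.* A one-player game is a Markov decision process, and it has a deterministic memoryless policy that is optimal from every state [16].

In a one-round game, the two equilibrium notions coincide. They amount to a system of linear inequalities on $D(q_{\sf init})$ whose size is polynomial in that of the table $\delta$. By [1, Section 3], one can decide in polynomial time whether a rational polyhedron has a point with coordinates in $\mathbb Z[1/b]$. ∎

For Nash equilibria, one round suffices for undecidability, since a third player can choose the multipliers.

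**Corollary 15.** For every $b\ge2$, it is undecidable whether a three-player normal-form game with integer payoffs has a Nash equilibrium whose probabilities all lie in $\mathbb I$.

*Proof.* Take the system $\Sigma_j$ above. Add a variable equal to $v_sx_0$ for each multiplier. Then add, for each variable $x$, a variable $\bar x$ with $x+\bar x=x_0$. Normalize the result. Any non-negative values in $\mathbb D$ that satisfy the equations now lie in $\mathbb I$.

Let $L\ge m$ be a power of $b$. Players 1 and 2 choose $c$ and $e$ as before, and Player 3 chooses $s\in\{0,\dots,m\}$. Player 1 receives $\gamma^0_{c,e}+L\gamma^s_{c,e}$ if $s\ge1$, and $\gamma^0_{c,e}$ if $s=0$. Player 2 receives the negative of this, and Player 3 receives $0$.

If Player 3 uses probabilities $w_s$, the other two face the zero-sum game $M(v)$ with $v_s=Lw_s$. A solution gives a base-$b$ Nash equilibrium as in Lemma 6. Conversely, a base-$b$ Nash equilibrium gives non-negative values in $\mathbb D$ that satisfy the equations, by Steps 2 and 3 of Lemma 7. ∎

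## 6 Controller Advice with Memory

Theorem 13 relies on the controller using the same distribution at $q_s$ after every recommendation. With memory, the equilibrium conditions become linear in the probabilities of records. What remains of the base-$b$ requirement is a set of divisibilities, which say that the *conditional* probabilities have finite numerals.

**Definition 16.** A *divisibility system* consists of a bounded rational polytope $P\subseteq\mathbb R^n$ and pairs $(f_1,g_1),\dots,(f_m,g_m)$ of affine forms with coefficients in $\mathbb D$, such that $0\le g_j\le f_j$ on $P$. A *solution* is a point $x\in P\cap\mathbb D^n$ with $f_j(x)\mid g_j(x)$ for all $j$.

**Lemma 17.** From a base-$b$ game with finitely many rounds, one can compute a divisibility system that is solvable if and only if the game has a base-$b$ correlated equilibrium with memory.

*Proof.* We use the sequence form [20]. Let the game have $k$ rounds. Take a variable $y_h\in[0,1]$ for each record $h$ from $q_{\sf init}$ with at most $k$ recommendations. If $h$ has fewer than $k$, also take a variable $y_{ha}\in[0,1]$ for each legal joint action $a$. Impose
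$$y_{q_{\sf init}}=1,\qquad\sum_ay_{ha}=y_h,\qquad y_{haq}=y_{ha},\qquad y_h\mid y_{ha}.$$
A base-$b$ advice gives such a vector through $y_{ha}=y_hD(h)(a)$. Conversely, every such vector over $\mathbb D$ comes from a base-$b$ advice. Put $D(h)(a)=y_{ha}/y_h$ if $y_h>0$, and let $D(h)$ be deterministic otherwise.

Fix a deterministic strategy $\pi_i$. The probability of a record $h$ under $(D,\pi_i)$ is $y_h$ times a product of entries of $\delta$, and that product does not depend on $D$. So $\rho_i(D)\ge\rho_i(D,\pi_i)$ is a linear inequality in $y$. Over $k$ rounds there are finitely many deterministic strategies, and every strategy is equivalent to a mixture of them. We add all these inequalities. ∎

### 6.1 Prime-Power Bases

We follow the plan of Lipshitz's decision procedure over $\mathbb Z$ [12], which brings a system into an increasing form and then applies a local-to-global principle. Over $\mathbb Z[1/p]$, no such procedure exists for unbounded systems [6]. For bounded systems, we can use the $p$-adic absolute value where Lipshitz uses the ordinary one.

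Assume that no $f_j$ is the zero form. For an affine form $f$, let $W(f)$ be the smallest $\mathbb Q$-vector space of affine forms that contains $f$, and that contains $g_j$ whenever it contains $f_j$. A *flag* is a chain $\mathbb Q\cdot1=V_0\subset V_1\subset\dots\subset V_n$ of spaces of rational affine forms with $\dim V_k=k+1$. The *level* of $f$ is the least $k$ with $f\in V_k$. We write $\mathbb Z_r$ for the $r$-adic integers.

**Definition 18.** The pairs $(f_j,g_j)$ are *increasing* for a flag if $W(f_j)\cap V_k=\mathbb Qf_j$ whenever $f_j$ has level $k\ge1$. They are *locally solvable* if, for every prime $r$ that is not a factor of $b$, some $\xi\in\mathbb Z_r^n$ satisfies $f_j(\xi)\ne0$ and $g_j(\xi)\in f_j(\xi)\mathbb Z_r$ for all $j$.

We use the following consequence of the union bound several times:

$(*)$ Fewer than $r$ non-zero affine forms over $\mathbb F_r$ have a common point at which none vanishes.

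Local solvability is decidable. For all primes $r$ outside a computable finite set, we have $r>m$ and every $f_j$ is non-zero modulo $r$. Then $(*)$ gives a point at which all $f_j$ are units of $\mathbb Z_r$. For the remaining primes, we use the decidability of the first-order theory of $\mathbb Z_r$ [2, 8].

**Lemma 19.** If the pairs are increasing for some flag and locally solvable, then the points $x\in\mathbb D^n$ with $f_j(x)\mid g_j(x)$ for all $j$ are dense in $\mathbb R^n$.

This lemma holds in every base, and its proof is in Appendix B. The base matters in the next step.

**Theorem 20.** If $b$ is a power of a prime $p$, then solvability of divisibility systems is decidable.

*Proof.* We use recursion on $n$, the case $n=0$ being immediate. We discard pairs in which $f_j$ is the zero form, since they hold on all of $P$.

The recursion decides whether there is a solution on the zero set of a given non-zero rational affine form. If the form is constant, there is none. Otherwise, a change of variables in $GL_n(\mathbb Z)$ turns the zero set into $x_n=c$. If $c\notin\mathbb D$, there is again none, and if $c\in\mathbb D$, we substitute. In particular, this handles the case in which $P$ has empty interior. Assume from now on that it has non-empty interior.

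For each ordering of $f_1,\dots,f_m$, build a flag as follows. Start from $\mathbb Q\cdot1$, adjoin the forms in order while skipping those already in the span, and complete the chain arbitrarily. If the pairs are locally solvable and increasing for one of these flags, then $P$ contains a solution by Lemma 19, and we accept.

Suppose that this test fails. We compute finitely many non-zero forms such that every solution is a zero of one of them. The recursion then finishes the proof.

We start with the forms $f_j$ themselves. It remains to cover the solutions $x$ at which no $f_j$ vanishes. Such an $x$ witnesses local solvability, so if one exists, none of our flags is increasing. For each ordering we can then compute a form $f=f_j$ and a form $\varphi\in W(f)\setminus\mathbb Qf$ that is a rational combination of $1$ and the forms up to $f$ in the ordering.

Given $x$, take an ordering in which $|f_j(x)|_p$ is non-decreasing, together with its $f$ and $\varphi$. We show that $t=\varphi(x)/f(x)$ lies in a computable finite set that depends only on the ordering.

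First, there is a computable integer $C\ge1$, independent of $x$, with
$$Ct\in\mathbb D\quad\text{and}\quad|t|\le C. \tag{3}$$
Indeed, consider the forms whose quotient by $f$ at $x$ admits such a constant. The form $f$ is one of them, and they are closed under rational linear combinations. If $f_i$ is among them, so is $g_i$, because $g_i(x)/f_i(x)\in\mathbb I$. Following the construction of $W(f)$ yields the constant for $\varphi$.

Second, the ultrametric inequality and the choice of the ordering give
$$|\varphi(x)|_p\le C'\max(1,|f(x)|_p)$$
for a computable $C'$. Every non-zero $y\in\mathbb Z[1/p]$ satisfies $|y|\,|y|_p\ge1$. If $B\ge1$ bounds $f$ on $P$, it follows that $|f(x)|_p\ge1/B$. Hence $|t|_p\le BC'$.

This last inequality bounds the power of $p$ in the denominator of $t$. Condition (3) bounds the rest of the denominator, and also $|t|$. So $t$ has finitely many possible values. For each ordering and each such value, we include the non-zero form $\varphi-tf$. ∎

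### 6.2 All Other Bases

Now suppose that $b$ has $\omega\ge2$ distinct prime factors. A bounded interval such as $[2,3]$ then contains infinitely many units, and we use them to define multiplication. The idea of using a unit $\varepsilon$ for which $\varepsilon-1$ has prescribed divisors comes from [13] and [6]. Here all unknowns and all quotients must in addition stay bounded.

For $y\in\mathbb D$, let $\operatorname{den}(y)$ be its denominator in lowest terms. For $y\ne0$, let $\|y\|$ be the largest positive divisor of its numerator that is prime to $b$. For non-zero $x$ and $y$, we have $x\mid y$ exactly when $\|x\|$ divides $\|y\|$ in $\mathbb Z$. Also $\|y\|\le|y|\operatorname{den}(y)$.

**Lemma 21.** There is a constant $c\in(0,1]$, depending only on $b$, with the following property. Let $K>\max(b,\omega+5)$ be a prime and let $x\in\mathbb D\cap[0,4]$. If $\Delta\in\mathbb D\setminus\{0\}$ is divisible by each of $x+1,\dots,x+K$, then
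$$\|\Delta\|\ge c\operatorname{den}(x)^5\qquad\text{and}\qquad\|\Delta\|\ge K.$$

*Proof.* In this proof, divisibility is in $\mathbb Z$. Write $x=a/h$ in lowest terms and put $n_j=a+jh$. Since $h$ is invertible modulo $K$, the prime $K$ divides one of $n_1,\dots,n_K$. This gives the second inequality.

For the first, put $k=\omega+5$ and $L=\operatorname{lcm}(n_1,\dots,n_k)$. For $j\le k$ we have $h\le n_j\le(k+4)h$. Each $n_j$ is prime to $h$, so $\gcd(n_i,n_j)$ divides $j-i$. Hence
$$L\ge\frac{\prod_{j\le k} n_j}{\prod_{i<j\le k}\gcd(n_i,n_j)}\ge k^{-k^2}h^k.$$
For each prime factor $p$ of $b$, the largest power of $p$ in $L$ divides some $n_j$ and is thus at most $(k+4)h$. Therefore $\|\Delta\|\ge\|L\|\ge k^{-k^2}(k+4)^{-\omega}h^5$. ∎

Fix a prime $K>\max(b,\ \omega+5,\ 8/c^6)$.

**Lemma 22.** Let $x,y,z\in\mathbb I$. Then $z=xy$ if and only if there are $\varepsilon\in\mathbb D\cap[2,3]$ and $w\in\mathbb D\cap[0,3]$ such that, for $j=1,\dots,K$:

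1. $\varepsilon\mid1$;
2. $y+j\mid w+j\varepsilon$ and $w+j\varepsilon\mid y+j$;
3. each of $x+j$, $y+j$ and $z+j$ divides $\varepsilon-1$;
4. $\varepsilon+x+j\mid w+z+jy$.

*Proof.* Let $z=xy$. Let $J$ be the product of all the numbers $\|x+j\|$, $\|y+j\|$ and $\|z+j\|$. Take distinct prime factors $p,p'$ of $b$, and take $t\ge1$ with $p^t\equiv p'^{\,t}\equiv1\pmod J$. The group generated by $p^t$ and $p'^{\,t}$ is dense in the positive reals, since $\log p/\log p'$ is irrational. Choose $\varepsilon\in[2,3]$ in this group and put $w=\varepsilon y$. Conditions 1 and 3 hold by this choice. Conditions 2 and 4 hold because $w+j\varepsilon=\varepsilon(y+j)$ and $w+z+jy=y(\varepsilon+x+j)$.

Conversely, assume conditions 1–4. We first show that $w=\varepsilon y$. By condition 1, $y'=w/\varepsilon$ lies in $\mathbb D\cap[0,3/2]$. By condition 2, every $y+j$ and every $y'+j$ divides $\Delta=y-y'$. Suppose that $\Delta\neq0$, and put $H=\max(\operatorname{den}y,\operatorname{den}y')$. Lemma 21 gives $cH^5\le\|\Delta\|\le2H^2$. So $H\le2/c$ and $\|\Delta\|\le8/c^2<K$, contradicting Lemma 21.

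Since $w=\varepsilon y$, condition 4 says that every $\varepsilon+x+j$ divides $\Delta=z-xy$. Suppose that $\Delta\ne0$, and now put $H=\max(\operatorname{den}x,\operatorname{den}y,\operatorname{den}z)$. Condition 3 and Lemma 21 give
$$cH^5\le\|\varepsilon-1\|\le2\operatorname{den}(\varepsilon)\le2H\operatorname{den}(\varepsilon+x).$$
Applying Lemma 21 to $\varepsilon+x\in[2,4]$, we obtain
$$H^3\ge\|\Delta\|\ge c\operatorname{den}(\varepsilon+x)\ge c^2H^4/2.$$
So $H\le2/c^2$ and $\|\Delta\|\le8/c^6<K$, again contradicting Lemma 21. ∎

**Theorem 23.** For games with finitely many rounds, the base-$b$ realizability problem with memory is decidable if and only if $b$ is a prime power. For every other base, it is undecidable already for two players and two rounds.

*Proof.* For prime powers, combine Lemma 17 and Theorem 20.

For the other bases, recall that the systems in the proof of Theorem 13 express linear equations and products $z=xy$ among variables in $\mathbb I$. Replace each product by the conditions of Lemma 22. Write $\varepsilon$ as $2$ plus a variable, and $w$ as a sum of three variables.

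Each condition has the form $f\mid g$, where $f$ and $g$ are integer affine forms. For a suitable power $B$ of $b$, they satisfy $1\le f\le B$ and $0\le g\le B$ on the whole unit cube. Introduce variables $x_f=f/B$ and $x_g=g/B^2$ by linear equations, and add $x_g=vx_f$ with a fresh multiplier. This forces $v=g/(Bf)\in[0,1]$, which lies in $\mathbb D$ exactly when $f\mid g$.

The resulting system $\Sigma$ is simple, and it is solvable exactly when the given machine halts. By Lemma 6 and Lemma 7(2), this holds exactly when $G_\Sigma$ has a base-$b$ correlated equilibrium with memory. ∎

## 7 Conclusion

In this paper, we asked whether a concurrent reachability game has a correlated equilibrium that can be written with finite numerals. For memoryless advice, the question is undecidable in every base (Theorem 13), although each candidate can be verified in polynomial time. Guessing numerals and verifying them therefore gives only a semi-decision procedure. For advice with memory in games with finitely many rounds, the question is decidable exactly in prime-power bases (Theorem 23). These results concern exact equilibria. They do not determine the complexity of realizability with arbitrary real probabilities.

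We see two directions for future work. The first is the complexity of the decidable case, for which we have given no bound. The second is binary advice with memory in games with cycles, where Lemma 17 no longer produces a finite system. A starting point for the first may be the quantitative analysis of Lipshitz's procedure in [9].

## A Proof of Lemma 9

Fix a prime factor $p$ of $b$, and a prime $r\ge5$ that is not a factor of $b$. By the Chinese remainder theorem, choose $d>0$ with $d\equiv-1\pmod{p^3}$ and $d\equiv p'\pmod{p'^2}$, where $p'$ ranges over $r$ and the other prime factors of $b$. Let $\mathcal O$ be the ring of integers of $\mathbb Q(\sqrt{-d})$.

Since $-d$ is a square in $\mathbb Z_p$, the prime $p$ splits as $\mathfrak p\bar{\mathfrak p}$. Each $p'$ divides $d$ exactly once, so it ramifies. In particular, $r$ ramifies. The field is therefore neither $\mathbb Q(\sqrt{-1})$ nor $\mathbb Q(\sqrt{-3})$, and the units of $\mathcal O$ are $\pm1$.

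The set $T$ is a group of units of $\mathcal O[1/b]$. Hence every $z\in T$ has valuation $0$ at the prime ideals that do not contain $b$. From $z\bar z=1$, it also has valuation $0$ at every ramified prime, and it has opposite valuations at $\mathfrak p$ and $\bar{\mathfrak p}$. So the valuation at $\mathfrak p$ is a homomorphism $T\to\mathbb Z$ with kernel $\{\pm1\}$.

It remains to show that this homomorphism is non-zero. Let $\pi$ generate a positive power of $\mathfrak p$. Then $\zeta=\pi/\bar\pi$ is a unit of $\mathcal O[1/b]$ with norm $1$ and non-zero valuation at $\mathfrak p$. Let $g$ be the index of $\mathbb Z[\sqrt{-d}]$ in $\mathcal O$. The ring $\mathcal O[1/b]/(g)$ is finite, so some positive power of $\zeta$ lies in $1+g\,\mathcal O[1/b]\subseteq\mathbb D[\sqrt{-d}]$. That power belongs to $T$.

Finally, let $\alpha\in T$ be an element whose valuation generates the image of the homomorphism. ∎

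## B Proof of Lemma 19

After a change of variables in $GL_n(\mathbb Z)$, we may assume that $V_k$ is spanned by $1,x_1,\dots,x_k$. We use induction on $n$. If $n=0$, each $g_j/f_j$ is a rational number that lies in $\mathbb Z_r$ for every prime $r$ not dividing $b$. It therefore lies in $\mathbb D$.

Let $n\ge1$. For $a\in\mathbb D$, let $\sigma_a$ be the substitution $x_1=a$. We show that, for a set of $a$ that is dense in $\mathbb R$, the substituted pairs are increasing and locally solvable. The induction hypothesis then gives the lemma. We exclude at once the finitely many $a$ at which some $f_j$ of level $1$ vanishes.

**The substituted pairs are increasing for all but finitely many $a$.** We use the flag $\sigma_a(V_1)\subset\dots\subset\sigma_a(V_n)$. Forms of level at most $1$ become constants and impose no condition. Let $f=f_j$ have level $k\ge2$, and put $W=W(f)$. Since $W\cap V_k=\mathbb Qf$, we have $W\cap V_1=0$.

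If $f_i\notin W$, then $f_i\in W+\mathbb Q(x_1-a)$ for at most one $a$. Indeed, subtracting the representations for two different values would give a non-zero element of $W\cap V_1$. We exclude these values of $a$, for all $i$ and $j$.

Now $\sigma_a(f_i)\in\sigma_a(W)$ implies $f_i\in W$, and hence $\sigma_a(g_i)\in\sigma_a(W)$. So the space $W(\sigma_af)$ of the substituted pairs is contained in $\sigma_a(W)$. The kernel of $\sigma_a$ lies in $V_k$, and therefore
$$\sigma_a(W)\cap\sigma_a(V_k)=\sigma_a(W\cap V_k)=\mathbb Q\,\sigma_a(f).$$

**Good primes.** For each $f=f_j$ of level $1$, fix a basis $f,w_1,\dots,w_s$ of $W(f)$. Since $1\notin W(f)$, we can extend it to a basis
$$1,\ f,\ w_1,\dots,w_s,\ y_1,\dots,y_t$$
of all affine forms. Collect the entries of the base-change matrices between these bases and the standard basis, in both directions. Collect also the coefficients of all $f_j$ and $g_j$ in all these bases, including the standard one.

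Call a prime $r$ not dividing $b$ *good* if $r>m$ and every non-zero number collected is a unit of $\mathbb Z_r$. This does not depend on $a$, and all but finitely many primes are good. For a good prime $r$ and any $a$ not excluded, we construct a local solution $\xi$ with $\xi_1=a$.

Suppose first that no $f_j$ of level $1$ vanishes at $a$ modulo $r$. Then every $\sigma_a(f_j)$ is a non-zero form modulo $r$. By $(*)$, we can choose $\xi_2,\dots,\xi_n$ so that all $f_j(\xi)$ are units, and we are done.

Otherwise, fix $f=f_j$ of level $1$ with $f(a)\in r\mathbb Z_r$, and recall that $f(a)\ne0$. The forms $f,w_i,y_i$ are affine coordinates on $\mathbb Z_r^n$. Define $\xi$ by
$$f(\xi)=f(a),\qquad w_i(\xi)=f(a)\,\tau_i,\qquad y_i(\xi)=\theta_i,$$
where $\tau\in\mathbb Z_r^s$ and $\theta\in\mathbb Z_r^t$ are still to be chosen. The first equation says that $\xi_1=a$. There are two kinds of pairs.

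1. If $f_j\in W(f)$, then $f_j(\xi)=f(a)\lambda_j(\tau)$ for an affine form $\lambda_j$ that is non-zero modulo $r$. In this case $g_j\in W(f)$ as well, so $g_j(\xi)\in f(a)\mathbb Z_r$.
2. If $f_j\notin W(f)$, then $f_j(\xi)\equiv\lambda_j(\theta)\pmod r$, where $\lambda_j$ is the component of $f_j$ in the span of $1,y_1,\dots,y_t$. This form is also non-zero modulo $r$.

By $(*)$, choose $\tau$ and $\theta$ so that every $\lambda_j$ takes a unit value. In both cases, $f_j(\xi)$ is then non-zero and divides $g_j(\xi)$ in $\mathbb Z_r$.

**The remaining primes.** For each of the finitely many other primes $r$ not dividing $b$, fix a local solution $\xi^{(r)}$. The conditions $f_j(\xi)\ne0$ and $|g_j(\xi)|_r\le|f_j(\xi)|_r$ together define an open subset of $\mathbb Z_r^n$. We may therefore replace $\xi_1^{(r)}$ by any $a$ that is congruent to it modulo a sufficiently high power of $r$.

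By the Chinese remainder theorem, all these congruences hold on a set $a_0+J\mathbb D$, where $a_0$ and $J\ge1$ are integers. This set is dense in $\mathbb R$, and it remains dense after the finitely many excluded values are removed. ∎
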